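\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Shuffling Momentum with a Nonlinear Anchor:\\ Beyond Nesterov's Rate for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shuffling momentum method receives one gradient per sample, in a new random order every epoch, and does not use the identity of the sample.
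For smooth convex finite sums, the known rates of such methods are slower in the number of epochs $T$ than the $\Ocal(1/T^2)$ rate of Nesterov's method run on full gradients.
We show that this benchmark can be beaten with the same information.
Starting from the Shuffling Momentum Gradient algorithm, we replace its linear anchor momentum by a nonlinear one and obtain the rate $\tO(1/T^3+1/(n^{1/3}T^2))$, where $n$ is the number of samples.
The bound depends neither on the dimension nor on the gradient variance.
For strongly convex problems with condition number $\kappa\le n$, the method converges linearly and needs $\tO(\kappa^{1/3})$ epochs per digit of accuracy, in place of $\sqrt{\kappa}$.
We also prove that nonlinearity is necessary: no choice of predetermined step sizes and momentum coefficients has a variance-free rate better than $1/T^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}
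This paper concerns the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},
\end{equation}
in which $f_i$ is convex and $L$-smooth for each $i\in[n]:=\{1,\dots,n\}$.
We suppose that a minimizer $w_*$ lies within distance $D$ of the starting point, and we write $F_*:=F(w_*)$ and $\sigma^2:=\frac1n\sum_i\norm{\nabla f_i(w_*)}^2$.

\textbf{Shuffling methods and the gradient stream.}
In a standard training loop, the data are reshuffled at the start of each epoch.
At each step the optimizer proposes a point and receives the gradient of the next sample at that point.
It does not learn which sample this was, and it cannot evaluate that sample again at a second point.
We call any method that works under these rules a \emph{stream algorithm}.
Shuffling SGD, heavy-ball momentum and Adam are stream algorithms.
For shuffling SGD, Liu \cite{Liu26} recently proved the rate
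\begin{equation}\label{eq:liu}
\Ocal\bigg(\frac{LD^2}{nT}+\min\Big\{\frac{\sigma D}{\sqrt{nT}},\Big(\frac{L\sigma^2D^4}{nT^2}\Big)^{1/3}\Big\}\bigg)
\end{equation}
after $T$ epochs, together with a matching lower bound for constant step sizes.

\textbf{Momentum methods.}
It is natural to hope that momentum improves on \eqref{eq:liu}.
The Shuffling Momentum Gradient (SMG) algorithm \cite{SMG21} mixes each new gradient with an \emph{anchor}, the average gradient of the preceding epoch.
Tran, Tran-Dinh and Nguyen \cite{SMG24} give it the rates $\Ocal(n^{-1/3}T^{-2/3})$ for convex problems and $\tO(1/(nT^2))$ for strongly convex ones.
These are the rates that hold without momentum.
The Nesterov-type shuffling method NASG \cite{NASG22} reaches $\Ocal(1/T)$.

There is a simple competitor.
A stream algorithm can stay at one point for a whole epoch, recover the exact gradient, and then take one step of Nesterov's method \cite{Nes04}.
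This gives $\Ocal(LD^2/T^2)$ for every $\sigma$, which is optimal if an epoch is worth only one gradient of $F$.
To our knowledge, no stream algorithm was known to improve on the smaller of this bound and \eqref{eq:liu} for general smooth convex sums.
We ask whether momentum and shuffling together can do so.

\textbf{Contributions.}
We answer this question positively.
\begin{itemize}
\item We construct a stream algorithm, the Nonlinear Shuffling Momentum Gradient (NSMG) method, whose output satisfies
\begin{equation}\label{eq:main_rate}
F(\hat w)-F_*=\tO\Big(\frac{LD^2}{T^3}+\frac{LD^2}{n^{1/3}T^2}\Big)
\end{equation}
in every dimension and for every $\sigma$ (Theorem~\ref{thm:convex} and Corollary~\ref{cor:rate}).
Up to logarithms, this improves Nesterov's rate by the factor $\min\{T,n^{1/3}\}$.
\item If $F$ is $\mu$-strongly convex and $\kappa=L/\mu$, the method converges linearly, with $\tO(\kappa^{1/3}+\kappa^{1/2}n^{-1/6})$ epochs per digit (Theorem~\ref{thm:strong}).
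This is $\tO(\kappa^{1/3})$ when $n\ge\kappa$.
\item For every method that combines past gradients with predetermined coefficients, including SMG and NASG, there is a problem on which its error is $\Omega(LD^2/T^2)$ (Theorem~\ref{thm:lower}).
\end{itemize}

The main idea is the following.
If the gradients of one epoch are stored, a new gradient can be compared with the stored ones close to it, and most of its noise can be subtracted.
This also subtracts some signal.
For example, when the stored gradients fill a long segment densely, a shift along that segment goes unnoticed.
We show that few directions can be lost in this way.
For a suitable soft comparison rule, the lost signal is controlled by a known positive semidefinite matrix of trace $\Ocal(\log^2 n)$, whatever the stored gradients are.
A few epochs then solve a proximal subproblem in a metric that is weak in most directions, and such steps can be accelerated beyond $1/T^2$.

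These are results on gradient complexity.
The method stores one epoch of gradients, its constants are large, and we do not prove that the exponent $3$ is optimal.

\textbf{Related work.}
Three lines of research are closest to ours.

\textbf{\textit{Shuffling gradient methods.}}
The rate $\Ocal(n^{-1/3}T^{-2/3})$ for shuffling SGD comes from \cite{MKR20,Ngu21}.
Lower bounds for that method appear in \cite{CLY23,Liu26}.
As the survey \cite{Survey} stresses, the lower bounds in this literature concern specific update rules and do not apply to all algorithms.

\textbf{\textit{Variance reduction and sample identities.}}
SAGA \cite{SAGA} uses the index of each sample, and SVRG \cite{SVRG} evaluates each sample at two points.
Their shuffling versions \cite{MSR21,Med25} need one of these two resources as well.
With indices and random access to the samples, the optimal complexity is $\tilde\Theta(1+\sqrt{\kappa/n})$ epochs \cite{Katyusha,WS16}.
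This is smaller than our bound, but it uses a stronger oracle.
Arjevani \cite{Arj17} showed that if indices are hidden and sampling is with replacement, high accuracy requires $\Omega(n^2)$ samples, that is, $\Omega(n)$ epochs.
In that model, and with two evaluations per sample, Arjevani, Daniely, Jegelka and Lin \cite{ADJL20} obtain $\tO(n+\sqrt\kappa)$ epochs per digit.
With reshuffling, we remove the additive $n$, use one evaluation, and lower the power of $\kappa$.

\textbf{\textit{Tools from earlier work.}}
Our outer loop is an accelerated level method \cite{Lan15} whose center is a variant of the Steiner point.
The small movement of Steiner points of nested sets is due to Bubeck et al.\ \cite{BKLLS20}.
It was applied to level methods in \cite{MG26}, and it gives $\tO(1/T^3)$ rates over the $\ell_1$ ball in \cite{MBGM26,Log26}.
In those works the gain comes from the shape of the feasible set.
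Our problem is Euclidean, and the favorable geometry is produced by the anchor.
The weights that define the anchor follow the partitions of unity used for Lipschitz extension \cite{JLS86,LN05}.
We also use contracted proximal subproblems \cite{DN20}, the swapping argument of \cite{NJN19}, recursive regularization \cite{AZ18,Fos19}, and inexact accelerated proximal steps \cite{LMH15,dAsp08}.
The versions we need are proved below.

\section{Nonlinear Shuffling Momentum Gradient Algorithm}\label{sec:algo}
We translate the starting point to the origin and put $B:=\{w:\norm{w}\le D\}$.
The Euclidean projection onto $X$ is $\Pi_X$, and $\norm{u}_A^2:=\ip{u,Au}$ for $A\succeq0$.
The algorithm has a logarithmic parameter $\ell$ and a derived constant $\Lambda$:
\begin{equation}\label{eq:ell}
\ell\ge1000(2+\log n),\qquad \Lambda:=160L\ell^2 .
\end{equation}
A \emph{full pass at $y$} is an epoch in which every query is $y$.
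It returns the vectors $\nabla f_i(y)$ in an unknown order.

\textbf{The nonlinear anchor.}
On receiving a gradient $g$, SMG moves along $m_0+\varphi(g)$, where $\varphi(g)=(1-\beta)g$ and $m_0$ is the average of $g-\varphi(g)$ over the preceding epoch.
We keep this form and change $\varphi$.
Given a table of vectors $a_1,\dots,a_n$ and a scale $s>0$, define
\[
\omega_j(g):=\frac{e^{-\norm{g-a_j}/s}}{\sum_{k=1}^n e^{-\norm{g-a_k}/s}},\qquad
\psi(g):=\sum_{j=1}^n\omega_j(g)a_j,\qquad
\chi(g):=\min\Big\{1,\Big(2-\min_j\frac{\norm{g-a_j}}{s}\Big)_+\Big\},
\]
and set
\begin{equation}\label{eq:phi}
\varphi(g):=\chi(g)\big(g-\psi(g)\big),\qquad h(g):=g-\varphi(g).
\end{equation}
The part $\varphi(g)$ is used immediately.
The part $h(g)$ is replaced by its average over an earlier epoch.
The directions in which $h$ varies are recorded by
\begin{equation}\label{eq:M}
M_i:=\frac{4e^8}{s^2}\sum_{j=1}^n\omega_j(a_i)(a_j-a_i)(a_j-a_i)^\top,\qquad M:=\frac1n\sum_{i=1}^nM_i .
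\end{equation}
None of $\varphi$, $h$ and $M$ depends on the order of the table.

Algorithm~\ref{alg:inner} applies this momentum to $F+Q$ over a convex set $X$.
Here $Q$ is a known $\lambda$-strongly convex quadratic.
One call takes two epochs.

\begin{algorithm}[ht]
\caption{Anchored epoch for $(Q,X,\lambda)$, started at $y\in X$}\label{alg:inner}
\begin{algorithmic}[1]
\State Make a full pass at $y$ and set $m_0:=\frac1n\sum_i h(\nabla f_i(y))$.
\State Set $w_0:=y$, $k:=\lfloor n/2\rfloor$, $\eta:=8/(\lambda k)$. Begin a new epoch, with hidden order $\pi$.
\For{$j:=1,\dots,k$}
\State Receive $g:=\nabla f_{\pi(j)}(w_{j-1})$ and set $m_j:=m_0+\varphi(g)$.
\State $w_j:=\Pi_X\big(w_{j-1}-\eta(m_j+\nabla Q(w_{j-1}))\big)$.
\EndFor
\State Ignore the rest of the epoch. \textbf{Output} $y^+$, drawn uniformly from $w_0,\dots,w_{k-1}$.
\end{algorithmic}
\end{algorithm}

\textbf{The subproblem solver.}
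The routine $\mathrm{Solve}(Q,X,\lambda)$ sets
\[
Q_0:=Q,\qquad \lambda_j:=2^j\lambda,\qquad J:=\lceil\log_2(\Lambda/\lambda)\rceil,\qquad R:=\lceil\log_2(19200\,\ell^2n)\rceil .
\]
For $j=0,\dots,J$, it iterates Algorithm~\ref{alg:inner} for $(Q_j,X,\lambda_j)$ a total of $R$ times, beginning at any point of $X$.
It calls the result $y_j$ and puts $Q_{j+1}:=Q_j+\frac{\lambda_j}{2}\norm{\cdot-y_j}^2$.
After one more full pass it returns $\Pi_X\big(y_J-\Lambda^{-1}\nabla(F+Q)(y_J)\big)$.

\textbf{The outer loop.}
The \emph{center} of a nonempty closed convex set $K\subseteq B$ is
\begin{equation}\label{eq:center}
z(K):=\E\,\Pi_K(\zeta)\in K,\qquad \zeta\sim\mathcal N\big(0,(D/\ell)^2M\big).
\end{equation}
Computing it requires no gradients.
Algorithm~\ref{alg:stage} is one stage of NSMG.
Its purpose is to reduce the objective gap from $2\eps$ to $\eps$.

\begin{algorithm}[ht]
\caption{One stage of NSMG with target $\eps$, started at $\tilde w_0\in B$}\label{alg:stage}
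\begin{algorithmic}[1]
\State Set $\kappa:=LD^2/\eps$, $N:=\lceil100\ell\kappa^{1/3}\rceil$, $\alpha:=16/N$, $s:=8\sqrt{L\eps N}$, $\lambda:=80L\ell^2/N$.
\State Make a full pass at $\tilde w_0$. Use its gradients as the table in \eqref{eq:phi} and \eqref{eq:M}.
\State Set $A:=80LM+\lambda I$, $K_0:=B$ and $z_0:=z(K_0)$.
\For{$t:=1,\dots,N$}
\State $p_t:=(1-\alpha)\tilde w_{t-1}+\alpha z_{t-1}$ and $X_t:=(1-\alpha)\tilde w_{t-1}+\alpha B$.
\State $v_t:=\mathrm{Solve}\big(\frac12\norm{\cdot-p_t}_A^2,X_t,\lambda\big)$. Obtain $g_t:=\nabla F(v_t)$ by a full pass.
\State Obtain $\tilde w_t$ by $\lceil\log_2(2\kappa N)\rceil$ bisection steps on the segment $[\tilde w_{t-1},v_t]$.
\State $K_t:=K_{t-1}\cap\{z:\ip{g_t,z-v_t}\le-\eps/2\}$.
\State If $K_t=\emptyset$, stop and \textbf{output} $\tilde w_t$. Otherwise set $z_t:=z(K_t)$.
\EndFor
\State \textbf{Output} $\tilde w_N$.
\end{algorithmic}
\end{algorithm}

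A bisection step makes a full pass at the midpoint of the current segment.
If the derivative of $F$ in the direction $v_t-\tilde w_{t-1}$ is negative there, it keeps the half nearer to $v_t$, and otherwise the other half.
The point $\tilde w_t$ is the endpoint of the last segment that is nearer to $\tilde w_{t-1}$.

\section{Technical Assumptions and Key Bounds}\label{sec:key}
\subsection{Technical Assumptions}
\begin{ass}[Smoothness and convexity]\label{as:smooth}
Each $f_i:\R^d\to\R$ is convex with an $L$-Lipschitz gradient, and $F$ has a minimizer $w_*\in B$.
The numbers $n$, $L$ and $D$ are known.
\end{ass}

\begin{ass}[Reshuffled gradient stream]\label{as:stream}
Each epoch uses a uniformly random permutation $\pi$ of $[n]$, independent of the past and hidden from the algorithm.
At step $j$ the algorithm chooses a point $w$ and observes only $\nabla f_{\pi(j)}(w)$.
\end{ass}

The last assumption is used only in Section~\ref{sec:strong}.

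\begin{ass}[Strong convexity]\label{as:strong}
The function $F$ is $\mu$-strongly convex for a known $\mu>0$.
\end{ass}

Assumption~\ref{as:smooth} has two standard consequences \cite[Theorem 2.1.5]{Nes04}:
\begin{align}
\norm{\nabla f_i(x)-\nabla f_i(x')}^2&\le L\ip{\nabla f_i(x)-\nabla f_i(x'),x-x'},\label{eq:coco}\\
\frac1n\sum_{i=1}^n\norm{\nabla f_i(x)-\nabla f_i(w_*)}^2&\le2L\big(F(x)-F_*\big).\label{eq:gap}
\end{align}

\subsection{Basic Notations}
The symbol $\Ocal$ hides absolute constants, and $\tO$ also hides logarithmic factors.
Fix a table and a scale $s$, and let $Q$ be a quadratic with Hessian $H$.
We call $(Q,X,\lambda)$, with $\lambda>0$, \emph{admissible} if $X$ is a nonempty closed convex set of diameter at most $s/L$ and there are matrices $G_1,\dots,G_n\succeq0$, with average $G$, such that
\begin{equation}\label{eq:drift}
\big|\ip{u,h(\nabla f_i(x))-h(\nabla f_i(x'))}\big|\le\norm{u}_{G_i}\norm{\nabla f_i(x)-\nabla f_i(x')}
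\end{equation}
for all $i\in[n]$, $x,x'\in X$ and $u\in\R^d$, and
\begin{equation}\label{eq:admissible}
H\succeq80LG,\qquad H\succeq\lambda I,\qquad n\ge500\Lambda/\lambda .
\end{equation}
The matrices $G_i$ appear only in the analysis.

For $K$ and $\zeta$ as in \eqref{eq:center}, we use the potential
\[
\Phi(K):=\tfrac12\,\E\,\dist(\zeta,K)^2 .
\]

\subsection{Key Derivations}
The first lemma is the geometric fact behind the method.
It says that $\varphi$ is bounded however widely the table is spread, and that $h$ varies in few directions near each entry.

\begin{lem}\label{lem:anchor}
For every table $a_1,\dots,a_n\in\R^d$ and every $s>0$:
\begin{enumerate}
\item[(a)] $\norm{\varphi(g)}\le\ell s$ for all $g$, and both $\varphi$ and $h$ are $\ell$-Lipschitz on $\R^d$;
\item[(b)] $\tr M_i\le\ell^2$ for all $i$;
\item[(c)] if $g$ and $g'$ are within distance $s$ of $a_i$, then $|\ip{u,h(g)-h(g')}|\le\norm{u}_{M_i}\norm{g-g'}$ for all $u$.
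\end{enumerate}
\end{lem}

The second lemma says that the bias of the anchor does no harm once the regularizer dominates it.
The remaining error depends on $s$ and not on $\sigma$.

\begin{lem}\label{lem:solve}
Let Assumptions~\ref{as:smooth} and~\ref{as:stream} hold, and let $(Q,X,\lambda)$ be admissible with $H\preceq\Lambda I$.
Then $\mathrm{Solve}(Q,X,\lambda)$ takes $\Ocal(\ell^2)$ epochs, and its output $v\in X$ satisfies
\[
\ip{\nabla F(v)+\nabla Q(v),v-x}\le r\norm{v-x}\quad\text{for all }x\in X,
\]
for a random variable $r\ge0$ with $\E r\le\ell^2s/\sqrt n$.
\end{lem}

The third lemma shows that the centers move by order $1/N$ in the seminorm of $M$, although they may move by order $1/\sqrt N$ in the Euclidean norm.

\begin{lem}\label{lem:center}
Let $K'\subseteq K\subseteq B$ be nonempty closed convex sets. Then $0\le\Phi(K)\le\Phi(K')\le D^2$.
If $\Phi(K')-\Phi(K)\le4D^2/N$ for some $N\ge3$, then
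\[
\norm{z(K)-z(K')}^2\le\frac{8D^2}{N},\qquad
\norm{z(K)-z(K')}_M^2\le\frac{100\,\ell^2D^2\log N}{N^2}.
\]
\end{lem}

Together these give the key bound for one stage.

\begin{lem}\label{lem:stage}
Let Assumptions~\ref{as:smooth} and~\ref{as:stream} hold. Suppose that $\tilde w_0\in B$, that $F(\tilde w_0)-F_*\le2\eps$, and that
\begin{equation}\label{eq:kappa0}
1\le\kappa=\frac{LD^2}{\eps}\le\kappa_0:=\frac{n}{10^8\ell^5}.
\end{equation}
Then Algorithm~\ref{alg:stage} takes $\Ocal(\ell^3\kappa^{1/3})$ epochs.
Its output $w$ lies in $B$ and satisfies $F(w)-F_*\le\eps$ with probability at least $1-e^{-10\ell}$.
\end{lem}

Lemmas~\ref{lem:anchor}--\ref{lem:center} are proved in Appendix~\ref{app:lemmas}, and Lemma~\ref{lem:stage} in Appendix~\ref{app:stage}.

\section{Theoretical Convergence Results}\label{sec:results}
\subsection{Convex Case: Main Result and Consequences}
\begin{thm}\label{thm:convex}
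Let Assumptions~\ref{as:smooth} and~\ref{as:stream} hold. Let $0<\eps\le LD^2$ and $\delta\in(0,1)$, and put $\kappa:=LD^2/\eps$ and $\ell:=1000(2+\log(n\kappa/\delta))$.
There is a stream algorithm that uses
\[
\Ocal\big(\ell^3\kappa^{1/3}+\ell^5\kappa^{1/2}n^{-1/6}\big)
\]
epochs and returns $\hat w$ with $F(\hat w)-F_*\le\eps$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
Let $\kappa_0$ be as in \eqref{eq:kappa0}.

\emph{Case 1: $\kappa\le\kappa_0$.}
Put $m:=\lfloor\log_2\kappa\rfloor$ and $\eps_j:=2^{m-j}\eps$. Then $F(0)-F_*\le LD^2/2\le\eps_0$.
Starting at $0$, run Algorithm~\ref{alg:stage} successively with targets $\eps_1,\dots,\eps_m$.
By Lemma~\ref{lem:stage}, the costs form a geometric series with sum $\Ocal(\ell^3\kappa^{1/3})$.
Since $m\le\log_2n\le\ell$, the failure probability is at most $me^{-10\ell}\le e^{-\ell}$.
This argument holds for every $\ell$ satisfying \eqref{eq:ell}, and our choice gives $e^{-\ell}\le\delta$.

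\emph{Case 2: $\kappa>\kappa_0$ and $\kappa_0<16$.}
Here $n^{1/6}=\Ocal(\ell)$. Nesterov's method with full passes takes $\Ocal(\kappa^{1/2})$ epochs, which is within the claimed bound.

\emph{Case 3: $\kappa>\kappa_0\ge16$.}
We use Case 1 to compute proximal points. Put $\nu:=16L/\kappa_0\le L$, let
\[
F_\nu(y):=\min_w\Big\{F(w)+\frac\nu2\norm{w-y}^2\Big\},
\]
and let $\prox(y)$ be the minimizer.
The Moreau envelope $F_\nu$ is convex and $\nu$-smooth, has gradient $\nu(y-\prox(y))$, and attains its minimum $F_*$ at $w_*$.
In particular, $\norm{y-\prox(y)}\le\norm{y-w_*}\le2D$ for $y\in B$.

The functions $f_i+\frac\nu2\norm{\cdot-y}^2$ are convex and $2L$-smooth, and their gradient stream can be computed from that of the $f_i$.
Suppose we have a point within distance $\varrho$ of $\prox(y)$.
Apply Case 1 to these functions, from that point, with radius $\varrho$ and accuracy $\nu\varrho^2/8$.
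This is allowed because $2L\varrho^2/(\nu\varrho^2/8)=\kappa_0$.
By strong convexity, the result is within distance $\varrho/2$ of $\prox(y)$.
Thus $\lceil\log_2(32\kappa)\rceil$ calls locate $\prox(y)$ to within $\tau:=D/(16\kappa)$ for any $y\in B$.
This gives $\nabla F_\nu(y)$ with error at most $\nu\tau\le\eps/(16D)$.

Let $x_0:=z_0:=0$ and $\theta_t:=2/(t+1)$. For $t=1,\dots,m$, where $m:=\lceil(8\nu D^2/\eps)^{1/2}\rceil$, set
\[
y_t:=(1-\theta_t)x_{t-1}+\theta_tz_{t-1},\quad
z_t:=\Pi_B\Big(z_{t-1}-\frac{t}{2\nu}\hat g_t\Big),\quad
x_t:=(1-\theta_t)x_{t-1}+\theta_tz_t,
\]
where $\hat g_t$ is the estimate of $\nabla F_\nu(y_t)$.
Write $E_t:=F_\nu(x_t)-F_*$ and $d_t:=\norm{z_t-w_*}^2$.
Smoothness and convexity give
\[
E_t\le(1-\theta_t)E_{t-1}+\theta_t\ip{\nabla F_\nu(y_t),z_t-w_*}+\frac{\nu\theta_t^2}{2}\norm{z_t-z_{t-1}}^2,
\]
and the projection inequality gives
\[
\ip{\nabla F_\nu(y_t),z_t-w_*}\le\frac\nu t\big(d_{t-1}-d_t-\norm{z_t-z_{t-1}}^2\big)+\frac\eps8 .
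\]
Since $\theta_t\le2/t$, it follows that
\[
t(t+1)E_t\le(t-1)tE_{t-1}+2\nu(d_{t-1}-d_t)+t\eps/4 .
\]
Summing yields $E_m\le2\nu D^2/m^2+\eps/8\le3\eps/8$.

We return a point $\hat w$ within distance $\tau$ of $\prox(x_m)$.
At $\prox(x_m)$ the value of $F$ is at most $F_\nu(x_m)$, and its gradient has norm at most $2\nu D$.
Hence $F(\hat w)-F_*\le3\eps/8+2\nu D\tau+L\tau^2/2\le\eps$.

Case 1 is called $(m+1)\lceil\log_2(32\kappa)\rceil\le\kappa^2$ times, so the failure probability is at most $\kappa^2e^{-\ell}\le\delta$.
As $m=\Ocal(\sqrt{\kappa/\kappa_0})$, the number of epochs is
$\Ocal\big(\sqrt{\kappa/\kappa_0}\cdot\ell\cdot\ell^3\kappa_0^{1/3}\big)=\Ocal(\ell^5\kappa^{1/2}n^{-1/6})$.
\end{proof}

\begin{cor}[Fixed number of epochs]\label{cor:rate}
Let Assumptions~\ref{as:smooth} and~\ref{as:stream} hold, let $T\ge1$, and put $\ell_T:=\log(enT)$.
There is a stream algorithm that uses at most $T$ epochs and satisfies
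\[
\E\big[F(\hat w)-F_*\big]=\Ocal\Big(\frac{\ell_T^9\,LD^2}{T^3}+\frac{\ell_T^{10}\,LD^2}{n^{1/3}T^2}\Big).
\]
\end{cor}

\begin{proof}
Let $\eps$ be $C$ times the expression in parentheses, for a large absolute constant $C$.
If $\eps>LD^2$, return $0$.
Otherwise apply Theorem~\ref{thm:convex} with $\delta:=1/(2T^3)$.
Then $\kappa\le T^3$ and $\ell=\Ocal(\ell_T)$, so the number of epochs is $\Ocal(C^{-1/3}T)$, which is at most $T$.
On success the output has norm at most $4D$, and we replace any output of larger norm by $0$.
The failure event then contributes $\Ocal(\delta LD^2)$ to the expectation.
\end{proof}

\begin{rem}[Convergence rates]
The improvement does not require a very large variance.
For $\sigma=LD$ and $T=n^{1/3}$, both \eqref{eq:liu} and Nesterov's bound are of order $LD^2n^{-2/3}$, while \eqref{eq:main_rate} is $\tO(LD^2/n)$.
\end{rem}

\subsection{Strongly Convex Case: Main Result and Consequences}\label{sec:strong}
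\begin{thm}\label{thm:strong}
Let Assumptions~\ref{as:smooth}--\ref{as:strong} hold. Let $m\ge1$ be an integer and $\delta\in(0,1)$, and put $\kappa:=L/\mu$ and $\ell:=1000(2+\log(8n\kappa m/\delta))$.
There is a stream algorithm that uses
\[
\Ocal\big(m\,(\ell^3\kappa^{1/3}+\ell^5\kappa^{1/2}n^{-1/6})\big)
\]
epochs and returns $\hat w$ with $\norm{\hat w-w_*}\le2^{-m}D$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
From a point within distance $\varrho$ of $w_*$, apply Theorem~\ref{thm:convex} with radius $\varrho$, accuracy $\mu\varrho^2/8$ and failure probability $\delta/m$.
The ratio in that theorem equals $8\kappa$.
By strong convexity, the output is within distance $\varrho/2$ of $w_*$.
Repeat this $m$ times.
\end{proof}

In particular, for $\kappa\le n$ the relative distance $\eps$ is reached in $\tO(\kappa^{1/3}\log(1/\eps))$ epochs.

\subsection{Linear Momentum: A Lower Bound}
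Number the queries of a $T$-epoch run by $k=1,\dots,nT$, and let $g_k$ be the answers.
A \emph{linear momentum method} queries the points
\[
w_k=-\sum_{j<k}c_{kj}\,g_j
\]
and outputs any point in the span of $g_1,\dots,g_{nT}$.
The real numbers $c_{kj}$ may depend on $n$, $T$, $L$ and $D$, which is the information used in Corollary~\ref{cor:rate}.
This class contains shuffling SGD, SMG, NASG, and heavy-ball and Nesterov momentum, with any predetermined schedules and batch sizes.

\begin{thm}\label{thm:lower}
For all $n\ge2$, $T\ge1$ and $L,D>0$, and every linear momentum method, there is a problem satisfying Assumption~\ref{as:smooth} in dimension $3T+1$ on which, under Assumption~\ref{as:stream},
\[
F(\hat w)-F_*\ge\frac{LD^2}{72\,T^2}\qquad\text{with probability at least }\tfrac12 .
\]
\end{thm}

\begin{proof}
We add one noisy coordinate to a chain function of Nesterov's type \cite{Nes04}.
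Put $m:=3T$. By rescaling we may take $L=4$ and $D^2=m$, so that the claimed bound is $1/(2m)$.
Write $w=(x,y)\in\R^m\times\R$, let $b(x):=(1-x_1,x_1-x_2,\dots,x_{m-1}-x_m)$, and define
\[
F(x,y):=\max_{\norm{p}_1+|q|\le1}\Big\{\ip{p,b(x)}+qy-\tfrac12\norm{p}^2-\tfrac12q^2\Big\}.
\]
This function is convex, $4$-smooth and nonnegative, has a bounded gradient, and vanishes at $w_*=(1,\dots,1,0)$.
The maximizer $(p,q)$ is the projection of $(b(x),y)$ onto the $\ell_1$ ball, which is a soft thresholding.
Also $\partial F/\partial x_j=p_{j+1}-p_j$, with $p_{m+1}:=0$. Therefore:
\begin{enumerate}
\item[(i)] if $x_j=0$ for all $j>t$, then $\partial F/\partial x_j=0$ for all $j>t+1$;
\item[(ii)] if $|y|\ge\norm{b(x)}_\infty+1$, then $p=0$ and $\nabla_xF=0$;
\item[(iii)] if $x_m=0$, then $F\ge1/(2m)$, as the choice $p=(1/m,\dots,1/m)$, $q=0$ shows.
\end{enumerate}
Let $f_i(x,y):=F(x,y)+\xi_iy$, where $\xi\in\R^n$ has zero sum and is chosen below.

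Let $C_k\in\R^n$ have as its $i$th entry the sum of $c_{kj}$ over the steps $j<k$ that used component $i$.
The $x$-part of $w_k$ is bounded uniformly in $\xi$.
Its $y$-part equals $-\ip{C_k,\xi}$ plus a term that is bounded uniformly in $\xi$.
Over all $k$ and all sequences of permutations there are finitely many vectors $C_k$.
Choose $\xi$ with zero sum that is orthogonal to none of the nonconstant ones, and multiply it by a large number.
By (ii), the $x$-part of $g_k$ then vanishes whenever $C_k$ is nonconstant.

Call query $k$ \emph{fresh} if $c_{kj}\ne0$ for some $j<k$ in the same epoch.
Call it \emph{lucky} if it is fresh and $C_k$ is constant.
For a fresh query, the $n$ coefficients of the current epoch, with $c_{kj}:=0$ for $j\ge k$, are not all equal.
They have at least $n$ distinct arrangements, all equally likely.
Given the earlier epochs, at most one arrangement makes $C_k$ constant, because the sum of the entries of $C_k$ is fixed.
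So each query is lucky with probability at most $1/n$.
By Markov's inequality, with probability at least $1/2$ there are fewer than $2T$ lucky queries.

Consider the largest index of a nonzero $x$-coordinate among the gradients seen so far.
By (i), the non-fresh queries of an epoch together raise it by at most one, and each lucky query raises it by at most one.
The other queries do not raise it.
With probability at least $1/2$ it therefore stays below $3T=m$, and (iii) completes the proof.
\end{proof}

\begin{rem}[Scope of the lower bound]
The variance of the hard problem depends on the coefficients.
Theorem~\ref{thm:lower} thus concerns guarantees that hold for all $\sigma$, as Corollary~\ref{cor:rate} does.
Among linear momentum methods, the best such guarantee is, up to a constant, that of Nesterov's method with full passes.
\end{rem}

\section{Conclusions}
An epoch of unlabeled, reshuffled gradients is worth polynomially more than one full gradient, however large the variance is.
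Linear momentum cannot extract this gain uniformly in the variance, and a nonlinear form of the SMG anchor can.
When $n\ge\kappa$, it lowers the number of epochs from $\kappa^{1/2}$ to $\tO(\kappa^{1/3})$ for both convex and strongly convex problems.

Three questions remain open.
The first is whether the exponent $1/3$ is optimal among all stream algorithms.
The second is how far the factor $n^{-1/6}$ can be improved.
The third is whether a smaller table and a simpler outer loop can keep some of the gain and lead to a practical method.

\appendix
\section{Technical Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:anchor}: The anchor map}
\begin{proof}
By scaling we may take $s=1$. Fix $i$, and put $b:=2+\log n$ and $\ell_0:=\sqrt8\,e^4b$. Then $6\ell_0\le\ell$.

The denominator of $\omega_j(a_i)$ is at least $1$, and $r^2e^{-r}$ decreases for $r\ge2$.
Splitting the sum according to whether $\norm{a_j-a_i}\le b$ gives
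\begin{equation}\label{eq:moment}
\sum_j\omega_j(a_i)\norm{a_j-a_i}^2\le b^2+nb^2e^{-b}\le2b^2 .
\end{equation}
Hence $\tr M_i\le\ell_0^2$, which proves (b).

Let $U_i$ be the closed ball of radius $2$ around $a_i$.
Each function $\log\omega_j$ is $2$-Lipschitz, so $\omega_j\le e^4\omega_j(a_i)$ on $U_i$.
For $g,g'\in U_i$ it follows that $|\omega_j(g)-\omega_j(g')|\le2e^4\omega_j(a_i)\norm{g-g'}$.
The weights sum to one, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:psi}
|\ip{u,\psi(g)-\psi(g')}|=\Big|\sum_j\big(\omega_j(g)-\omega_j(g')\big)\ip{u,a_j-a_i}\Big|\le\norm{u}_{M_i}\norm{g-g'} .
\end{equation}
Within distance $1$ of $a_i$ we have $\chi=1$ and $h=\psi$. This proves (c).

By \eqref{eq:psi}, $\psi$ is $\ell_0$-Lipschitz on $U_i$. By \eqref{eq:moment}, $\norm{\psi(a_i)-a_i}\le\sqrt2\,b$.
So $\norm{g-\psi(g)}\le2+\sqrt2\,b+2\ell_0\le3\ell_0$ on $U_i$.
The function $\chi$ is $1$-Lipschitz with values in $[0,1]$.
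Hence on $U_i$ the map $\varphi$ is bounded by $3\ell_0$ and is $5\ell_0$-Lipschitz.
It vanishes outside the interiors of the balls.
Any segment splits into finitely many closed pieces, each of which lies in one ball or avoids all their interiors.
Thus $\varphi$ is $5\ell_0$-Lipschitz on $\R^d$ and $h$ is $6\ell_0$-Lipschitz. This proves (a).
\end{proof}

\subsection{Contraction over one anchored epoch}
\begin{lem}\label{lem:epoch}
Let Assumptions~\ref{as:smooth} and~\ref{as:stream} hold, and let $(Q,X,\lambda)$ be admissible with $H\preceq3\Lambda I$.
Let $w^\circ$ minimize $F+Q$ over $X$, put $S:=\ell s$, and define
\[
\rho(x)^2:=\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f_i(w^\circ)}^2,\qquad V(x):=\frac{\rho(x)^2}{L}+\lambda\norm{x-w^\circ}^2 .
\]
Then Algorithm~\ref{alg:inner} satisfies $\E V(y^+)\le\frac12V(y)+101\eta S^2$.
After $R$ successive calls, the output $y$ satisfies $\E\norm{y-w^\circ}\le70S/(\lambda\sqrt n)$.
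\end{lem}

\begin{proof}
By \eqref{eq:admissible} we have $n\ge2$, so $n/3\le k\le n/2$ and
\begin{equation}\label{eq:eta}
\frac{16}{\lambda n}\le\eta\le\frac{24}{\lambda n}\le\frac1{20\Lambda},\qquad \eta\norm{H}\le\frac16,\qquad \eta L\ell^2\le\frac1{80}.
\end{equation}

\emph{Step 1: one update.}
Fix $x,x'\in X$ and write
\[
u:=x-x',\qquad \Delta_i:=\nabla f_i(x)-\nabla f_i(x'),\qquad e_i:=\varphi(\nabla f_i(x))-\varphi(\nabla f_i(x')).
\]
Then $\norm{e_i}\le\ell\norm{\Delta_i}$. By \eqref{eq:coco} and \eqref{eq:drift},
\[
\ip{e_i,u}\ge\frac1L\norm{\Delta_i}^2-\norm{u}_{G_i}\norm{\Delta_i}\ge\frac1{2L}\norm{\Delta_i}^2-\frac L2\norm{u}_{G_i}^2 .
\]
For any vectors $b_i$ we also have
\[
\norm{e_i+Hu+b_i}^2\le3\ell^2\norm{\Delta_i}^2+3\norm{H}\norm{u}_H^2+3\norm{b_i}^2 .
\]
Let $i$ be uniform on any set of at least $n/2$ indices. Then $\E G_i\preceq2G\preceq H/(40L)$.
Expanding the square and using \eqref{eq:eta}, we obtain
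\begin{equation}\label{eq:onestep}
\E\norm{u-\eta(e_i+Hu+b_i)}^2\le\norm{u}^2-\frac{\eta}{2L}\E\norm{\Delta_i}^2-\eta\norm{u}_H^2-2\eta\ip{\E b_i,u}+3\eta^2\E\norm{b_i}^2 .
\end{equation}

\emph{Step 2: comparison with $w^\circ$.}
Define
\[
\xi_i:=\varphi(\nabla f_i(w^\circ))-\frac1n\sum_l\varphi(\nabla f_l(w^\circ)),\qquad c:=m_0-\frac1n\sum_lh(\nabla f_l(w^\circ)).
\]
Take $x=w_{j-1}$, $x'=w^\circ$, $i=\pi(j)$ and $b_i=\xi_i+c$. Then
\[
m_j+\nabla Q(w_{j-1})-\nabla(F+Q)(w^\circ)=e_i+Hu+b_i .
\]
Since $w^\circ=\Pi_X(w^\circ-\eta\nabla(F+Q)(w^\circ))$, we get $\norm{w_j-w^\circ}\le\norm{u-\eta(e_i+Hu+b_i)}$.
Given $\pi(1),\dots,\pi(j-1)$, the index $i$ is uniform on the $n-j+1\ge n/2$ unused indices, so \eqref{eq:onestep} applies.

Let $\bar\xi$ be the average of $\xi_i$ over the unused indices.
The $\xi_i$ have zero mean and mean square at most $S^2$.
The unused indices form a uniform sample without replacement, so $\E\norm{\bar\xi}^2\le2S^2/n$.
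Further, $\norm{\xi_i}\le2S$ and $\norm{c}\le\ell\rho(y)$.
By \eqref{eq:drift} and Cauchy--Schwarz, $|\ip{c,u}|\le\norm{u}_G\,\rho(y)$. Therefore
\[
2|\ip{\bar\xi+c,u}|\le\frac12\norm{u}_H^2+\frac{4\norm{\bar\xi}^2}{\lambda}+\frac{\rho(y)^2}{20L},\qquad
3\eta\norm{b_i}^2\le24\eta S^2+\frac{3\rho(y)^2}{40L}.
\]
Put $d_j:=\E\norm{w_j-w^\circ}^2$ and $q_j:=\E\norm{\nabla f_{\pi(j)}(w_{j-1})-\nabla f_{\pi(j)}(w^\circ)}^2$.
Using $8/(\lambda n)\le\eta$, we find
\[
d_j\le d_{j-1}-\frac\eta2\Big(\frac{q_j}{L}+\lambda d_{j-1}\Big)+\eta\Big(\frac{\rho(y)^2}{8L}+25\eta S^2\Big).
\]
Summing over $j$ and using $\eta k=8/\lambda$ gives
\begin{equation}\label{eq:avg}
\frac1k\sum_{j=1}^k\Big(\frac{q_j}{L}+\lambda d_{j-1}\Big)\le\frac14V(y)+50\eta S^2 .
\end{equation}

\emph{Step 3: the components already used.}
The quantity $q_j$ involves only unused components, while $\rho$ involves all of them.
Fix $l<j\le k$. Let $\pi'$ be $\pi$ with positions $l$ and $j$ exchanged, and let $w'_t$ be the iterates it produces.
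Then $w_{l-1}=w'_{l-1}$ and $\norm{w_l-w'_l}\le2\eta S$.

For $l<t<j$, both runs use the index $\pi(t)$.
Conditioning on $\pi(1),\dots,\pi(t-1)$ and $\pi(j)$ determines $w_{t-1}$ and $w'_{t-1}$, and leaves $\pi(t)$ uniform on $n-t\ge n/2$ indices.
By \eqref{eq:onestep} with $b_i=0$, the mean square distance between the runs does not increase.
Hence $\E\norm{w_{j-1}-w'_{j-1}}^2\le4\eta^2S^2$.
As $\pi'$ has the same law as $\pi$,
\[
\E\norm{\nabla f_{\pi(l)}(w_{j-1})-\nabla f_{\pi(l)}(w^\circ)}^2
=\E\norm{\nabla f_{\pi(j)}(w'_{j-1})-\nabla f_{\pi(j)}(w^\circ)}^2\le2q_j+8L^2\eta^2S^2 .
\]
For $l\ge j$, the left side equals $q_j$ by symmetry.
Averaging over $l\in[n]$ gives $\E\rho(w_{j-1})^2/L\le2q_j/L+\eta S^2$.
Together with \eqref{eq:avg}, this proves the first claim.

\emph{Step 4: iteration.}
On $X$ we have $V\le(L+\lambda)s^2/L^2\le4\Lambda s^2/L^2\le19200\,\ell^2n\cdot\eta S^2$, by \eqref{eq:eta} and $\lambda\le3\Lambda$.
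After $R$ calls, therefore,
\[
\lambda\,\E\norm{y-w^\circ}^2\le\E V(y)\le203\eta S^2\le\frac{4900S^2}{\lambda n}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:solve}: The subproblem solver}
\begin{proof}
By \eqref{eq:admissible}, $J+1\le\log_2n$. The routine takes $2R(J+1)+1=\Ocal(\ell^2)$ epochs.

For $j\le J$, the Hessian of $Q_j$ is $H+(\lambda_j-\lambda)I$, which lies between $\lambda_jI$ and $3\Lambda I$.
So Lemma~\ref{lem:epoch} applies to $(Q_j,X,\lambda_j)$, conditionally on the earlier calls.
Let $y_j^\circ$ minimize $F+Q_j$ over $X$, and put $\epsilon_j:=\lambda_j\norm{y_j-y_j^\circ}$. Then $\E\epsilon_j\le70\ell s/\sqrt n$.

Comparing the minimality of $y_j^\circ$ and $y_{j+1}^\circ$ shows that $\norm{y_{j+1}^\circ-y_j}\le\norm{y_j^\circ-y_j}$.
Hence $\norm{y_{j+1}^\circ-y_j^\circ}\le2\epsilon_j/\lambda_j$, and $\norm{y_J^\circ-y_j}\le2\sum_{l=j}^{J-1}\epsilon_l/\lambda_l$ for $j<J$.
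It follows that
\[
b:=\nabla Q_J(y_J^\circ)-\nabla Q(y_J^\circ)=\sum_{j<J}\lambda_j(y_J^\circ-y_j)\qquad\text{satisfies}\qquad\norm{b}\le4\sum_{l<J}\epsilon_l .
\]

The function $P:=F+Q$ is convex and $2\Lambda$-smooth, so the map $\Gamma(x):=x-\nabla P(x)/\Lambda$ is nonexpansive.
We have $v=\Pi_X(\Gamma(y_J))$ and $y_J^\circ=\Pi_X(\Gamma(y_J^\circ)-b/\Lambda)$.
Since $\lambda_J\ge\Lambda$,
\[
r:=\Lambda\norm{v-y_J}\le2\Lambda\norm{y_J-y_J^\circ}+\norm{b}\le4\sum_{l\le J}\epsilon_l .
\]
Thus $\E r\le280(\log_2n)\,\ell s/\sqrt n\le\ell^2s/\sqrt n$.
Finally, for $x\in X$ the projection inequality gives $\ip{v-\Gamma(y_J),v-x}\le0$, and so
\[
\ip{\nabla P(v),v-x}=\Lambda\ip{v-\Gamma(v),v-x}\le\Lambda\ip{\Gamma(y_J)-\Gamma(v),v-x}\le r\norm{v-x}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:center}: Movement of the centers}
The argument adapts the Steiner point estimate of \cite{BKLLS20} so that it controls two norms at once.

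\begin{proof}
Write $\zeta=(D/\ell)M^{1/2}\gamma$ with $\gamma$ standard Gaussian. By Lemma~\ref{lem:anchor}(b), $\E\norm{\zeta}^2\le D^2$.
For any $x\in K'$ we get $\Phi(K')\le\frac12\E\norm{\zeta-x}^2\le D^2$.

Let $p:=\Pi_K(\zeta)$, $p':=\Pi_{K'}(\zeta)$ and $W:=\frac12\norm{\zeta-p'}^2-\frac12\norm{\zeta-p}^2$, so that $\E W=\Phi(K')-\Phi(K)$.
Since $p'\in K$, the projection inequality gives $W\ge\frac12\norm{p-p'}^2\ge0$.
This proves $\Phi(K)\le\Phi(K')$ and, by Jensen's inequality, the Euclidean bound.

As a function of $\gamma$, $W$ is continuously differentiable with the bounded gradient $(D/\ell)M^{1/2}(p-p')$.
For a unit vector $u$ and any $\theta\ge0$, Gaussian integration by parts gives
\[
\frac D\ell\ip{u,M^{1/2}(z(K)-z(K'))}=\E[\ip{u,\gamma}W]\le\theta\,\E W+\big(\E(\ip{u,\gamma}-\theta)_+^2\big)^{1/2}(\E W^2)^{1/2}.
\]
Here $\E(\ip{u,\gamma}-\theta)_+^2\le\frac12e^{-\theta^2/2}$.
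Also $W\le2D\norm{\zeta}+D^2/2$, so $(\E W^2)^{1/2}\le\frac52D^2$.
With $\theta=2\sqrt{\log N}$, the right side is at most $(8\sqrt{\log N}+2)D^2/N\le10D^2\sqrt{\log N}/N$.
Taking the supremum over $u$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:stage}: The Key Bound}\label{app:stage}
\begin{proof}
Since $100\ell\kappa^{1/3}\le N\le101\ell\kappa^{1/3}$, condition \eqref{eq:kappa0} gives
\begin{equation}\label{eq:N}
N^3\ge10^6\ell^3\kappa,\qquad n\ge90\,\ell^2N^3,\qquad \log N\le\ell,\qquad s\ge4\alpha LD .
\end{equation}
All the points $\tilde w_t$ and $v_t$ lie in $B$.
For the analysis, label the table so that $a_i=\nabla f_i(\tilde w_0)$.

\emph{Step 1: the bisection.}
The retained segment always contains a minimizer of $F$ on $[\tilde w_{t-1},v_t]$.
Its endpoint nearer to $\tilde w_{t-1}$ moves only to points where the derivative is negative.
Since $\norm{\nabla F}\le2LD$ on $B$ and $\norm{v_t-\tilde w_{t-1}}\le2D$,
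\begin{equation}\label{eq:bisect}
F(\tilde w_t)\le F(\tilde w_{t-1}),\qquad F(\tilde w_t)\le F(v_t)+\frac{4LD^2}{2\kappa N}=F(v_t)+\frac{\alpha\eps}{8}.
\end{equation}
In particular, $F(\tilde w_t)-F_*\le2\eps$ holds surely for every $t$.

\emph{Step 2: every subproblem is admissible.}
Applying \eqref{eq:gap} at $\tilde w_{t-1}$ and at $\tilde w_0$ gives
\[
\frac1n\sum_i\norm{\nabla f_i(\tilde w_{t-1})-a_i}^2\le16L\eps=\frac{(s/2)^2}{N}.
\]
So at most $n/N$ indices have $\norm{\nabla f_i(\tilde w_{t-1})-a_i}>s/2$.
For these indices take $G_i:=\ell^2I$, which satisfies \eqref{eq:drift} by Lemma~\ref{lem:anchor}(a).

The set $X_t$ contains $\tilde w_{t-1}$ and has diameter $2\alpha D\le s/(2L)$.
For every other index, therefore, $\nabla f_i$ stays within distance $s$ of $a_i$ on $X_t$.
For those indices take $G_i:=M_i$, which satisfies \eqref{eq:drift} by Lemma~\ref{lem:anchor}(c).

Then $G\preceq M+(\ell^2/N)I$, so $A\succeq80LG$.
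Also $\lambda I\preceq A\preceq\Lambda I$ and $500\Lambda/\lambda=1000N\le n$.
Thus Lemma~\ref{lem:solve} applies at each step.
Its residual $r_t$ has expectation at most $\bar r:=\ell^2s/\sqrt n$, conditionally on the earlier steps.
Each step costs $\Ocal(\ell^2)$ epochs, so the stage costs $\Ocal(N\ell^2)=\Ocal(\ell^3\kappa^{1/3})$.

\emph{Step 3: early termination.}
If $K_t=\emptyset$, then $w_*$ violates the cut of some step $j\le t$.
By convexity, $F(v_j)-F_*\le\ip{g_j,v_j-w_*}<\eps/2$.
By \eqref{eq:bisect}, the output has gap at most $\eps$.

\emph{Step 4: descent.}
Suppose that $K_t\ne\emptyset$, and put $q:=(1-\alpha)\tilde w_{t-1}+\alpha z_t\in X_t$.
Lemma~\ref{lem:solve} and $A\succeq\lambda I$ give
\begin{align*}
\ip{g_t,v_t-q}&\le\ip{A(v_t-p_t),q-v_t}+r_t\norm{v_t-q}\\
&\le\tfrac12\norm{q-p_t}_A^2-\tfrac12\norm{v_t-q}_A^2+r_t\norm{v_t-q}
\le\frac{\alpha^2}{2}\norm{z_t-z_{t-1}}_A^2+\frac{r_t^2}{2\lambda}.
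\end{align*}
On the other hand, convexity and $z_t\in K_t$ give
\[
\ip{g_t,v_t-q}=(1-\alpha)\ip{g_t,v_t-\tilde w_{t-1}}+\alpha\ip{g_t,v_t-z_t}\ge(1-\alpha)\big(F(v_t)-F(\tilde w_{t-1})\big)+\frac{\alpha\eps}{2}.
\]
Call step $t$ \emph{good} if $\Phi(K_t)-\Phi(K_{t-1})\le4D^2/N$ and $r_t\le16\bar r$.
At a good step, Lemma~\ref{lem:center} and \eqref{eq:N} yield
\begin{align*}
\frac{\alpha^2}{2}\norm{z_t-z_{t-1}}_A^2&\le\frac{8\alpha}{N}\cdot\frac{80L\ell^2D^2(100\log N+8)}{N^2}\le\frac{69120\,\ell^3\kappa}{N^3}\,\alpha\eps\le\frac{\alpha\eps}{8},\\
\frac{r_t^2}{2\lambda}&\le\frac{256\,\ell^4\cdot64L\eps N}{n}\cdot\frac{N}{160L\ell^2}\le\frac{103\,\ell^2N^2\eps}{n}\le\frac{2\eps}{N}=\frac{\alpha\eps}{8}.
\end{align*}
Hence $F(v_t)\le F(\tilde w_{t-1})-\alpha\eps/4$. By \eqref{eq:bisect}, every good step satisfies
\begin{equation}\label{eq:descent}
F(\tilde w_t)\le F(\tilde w_{t-1})-\frac{2\eps}{N}.
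\end{equation}

\emph{Step 5: most steps are good.}
Let $Z$ be the number of executed steps with $r_t>16\bar r$.
Each such event has conditional probability at most $1/16$, so $\E2^Z\le(17/16)^N$ and
\[
\mathbb P(Z\ge N/4)\le(17/16)^N2^{-N/4}\le e^{-N/10}\le e^{-10\ell}.
\]
Suppose that $Z<N/4$. If some $K_t$ is empty, Step 3 applies.
Otherwise $\Phi(K_t)$ is nondecreasing in $t$ and stays in $[0,D^2]$, so fewer than $N/4$ steps increase it by more than $4D^2/N$.
More than $N/2$ steps are then good.
By \eqref{eq:bisect} and \eqref{eq:descent}, $F(\tilde w_N)-F_*\le2\eps-\eps=\eps$.
\end{proof}

\end{document}
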